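\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of the Dichotomy for Committee Elections with Candidate Attribute Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the CECAC Dichotomy}
\institute{}
\maketitle

\begin{abstract}
A committee often has to obey rules about the attributes of its members, such as ``a panel with a student on it must also have a professor''.
Given candidates with attributes and profits, and propositional constraints on the attributes, one asks for $k$ candidates who satisfy the constraints and reach a prescribed total profit.
Zhou, Wang, and Guo showed that this problem is solvable in polynomial time if every candidate has at most one attribute and every attribute occurs at most once in the constraints, and that raising either bound to two makes it NP-hard.
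We give a short, self-contained proof of this dichotomy.
The algorithm is a single recurrence, the same for all connectives.
With $m$ candidates and $\ell$ attributes it takes $O(km+\ell k^2)$ operations after reading the input.
Both hardness results come from a single reduction from \textsc{Clique}, with one candidate per vertex, one per edge, and profits $0$ and $1$.
\end{abstract}

\section{Introduction}
Choosing a fixed number of winners from a set of candidates is a basic task in social choice.
If each candidate has an individual score and nothing else matters, the $k$ best candidates form the best committee.
The task becomes harder when the composition of the committee is restricted.

Restrictions phrased in terms of candidate attributes have been studied in several forms.
Lang and Skowron~\cite{LS} looked for committees that match target proportions of attribute values.
Bredereck et al.~\cite{BFILS} and Celis et al.~\cite{CHV} restricted the number of members with each attribute, and Yona and Kimelfeld~\cite{YK} expressed restrictions as database dependencies.
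Zhou, Wang, and Guo~\cite{ZWG} introduced Committee Election with Candidate Attribute Constraints (CECAC), where the restrictions are propositional formulas about which attributes are present in the committee.
Their main result~\cite[Theorems 1--3]{ZWG} is a dichotomy for constraints of unrestricted length.
CECAC is in P if each candidate has at most one attribute and each attribute occurs at most once in the constraints, and it is NP-hard as soon as either bound is raised to two.

In this paper, we prove all three parts of this dichotomy by shorter arguments (Table~\ref{tab:results}).
The algorithm of~\cite{ZWG} first rewrites the instance so that no two candidates share an attribute.
It then works up the parse tree of the constraints with three families of tables, which distinguish replaceable from irreplaceable members and have separate rules for AND and OR.
A last phase exchanges replaceable members for unconstrained candidates.
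We keep the parse tree, but record only the \emph{size} of a partial committee and the \emph{truth value} it gives to a subformula.
Since the table covers the value false as well as true, one rule serves all connectives.
The unconstrained candidates become one more leaf, and the rewriting, the notion of replaceability, and the exchange phase all disappear.

For hardness, \cite{ZWG} gives two reductions from \textsc{Clique} on regular graphs.
They use four and three kinds of candidates, respectively, and negative profits, and each has its own counting argument.
We use only vertex and edge candidates, and count once.
The two hard cases are then two ways of writing the same rule: a chosen edge brings its endpoints with it.

\begin{table}[t]
\centering
\begin{tabular}{c|c|l|c}
\hline
Attributes per & Occurrences per & Complexity & Theorem\\
candidate & attribute & & \\
\hline
$\le 1$ & $\le 1$ & P, with $O(km+\ell k^2)$ operations & \ref{thm:p}\\
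$\le 2$ & $\le 1$ & NP-hard, even with profits in $\{0,1\}$ & \ref{thm:two-attr}\\
$\le 1$ & $\le 2$ & NP-hard, even with profits in $\{0,1\}$ & \ref{thm:two-occ}\\
\hline
\end{tabular}
\caption{The dichotomy for $m$ candidates, $\ell$ attributes, $d$ constraints, and committee size $k$. The operation count excludes reading the input. The time bound given in~\cite{ZWG} for the first row is $O(k^4d\ell m)$.}
\label{tab:results}
\end{table}

Our techniques have clear precedents.
Bredereck et al.~\cite[Theorem 4]{BFILS} handle cardinality constraints on laminar labels by a tree recursion over committee sizes.
As in our algorithm, they take the best candidates at each leaf and add an artificial leaf for the remaining ones.
Bottom-up optimization over formulas whose conjuncts share no variables is standard in knowledge compilation~\cite{KVD,LLM}, and Capelli et al.~\cite{CDD} combine it with cardinality constraints.
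Encoding \textsc{Clique} by edges that force their endpoints is classical for partially ordered knapsack~\cite{GJ,JN} and for weighted satisfiability of implications~\cite{Marx}.
It also underlies the reductions of~\cite{ZWG}, where intermediate candidates link the edges to the vertices.
Our contribution is to apply these ideas to CECAC directly, with no intermediate construction.
The only outside result that our proofs use is the hardness of \textsc{Clique}.

\section{Preliminaries}
We follow the notation of~\cite{ZWG}.
There is a set $C$ of $m$ candidates and a set $A$ of $\ell$ attributes.
A candidate $c$ owns the attributes $\alpha(c)\subseteq A$ and has an integer profit $S(c)$, which is written in binary and may be negative.
For $X\subseteq C$, put $S(X)=\sum_{c\in X}S(c)$.

A \emph{constraint} is an implication between two formulas built from literals $a$ and $\overline a$ ($a\in A$) with $\wedge$ and $\vee$, parenthesized in any way.
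A set $X\subseteq C$ makes the attribute $a$ true exactly when some member of $X$ owns $a$.
We write $q(X)\in\{0,1\}$ for the resulting value of a formula $q$, and say that $X$ \emph{satisfies} $q$ if $q(X)=1$.
Given a set $R=\{r_1,\dots,r_d\}$ of constraints, $N(a)$ is the total number of occurrences of $a$ and $\overline a$ in $R$.

\subsection{Problem Definition}
\begin{quote}
\textbf{CECAC}\\
\textbf{Input}: $C$, $A$, $R$, $S$, $\alpha$ as above, and positive integers $k\le m$ and $p$.\\
\textbf{Question}: Does some $W\subseteq C$ with $|W|=k$ and $S(W)\ge p$ satisfy every constraint in $R$?
\end{quote}
Such a set $W$ is called a \emph{solution}.

\subsection{The Clique Problem}
Given a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ and an integer $t$, \textsc{Clique} asks whether $\mathcal G$ has $t$ pairwise adjacent vertices.
It is NP-hard~\cite{Karp}, and W[1]-hard with parameter $t$~\cite{DF}.
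We may assume that $t\ge2$, that $\mathcal G$ has no isolated vertices, and that $|\mathcal V|+|\mathcal E|\ge t+\binom t2$.
Indeed, the case $t\le1$ is trivial, for $t\ge 2$ isolated vertices can be deleted, and the answer is no if the last inequality fails.

\section{Classical Complexity}
This section proves the dichotomy.
The polynomial case comes first, followed by the two smallest relaxations of it.
Every larger pair of bounds includes one of these two and is therefore NP-hard as well.

\subsection{Polynomial-time solvable case}
\begin{theorem}\label{thm:p}
Suppose that\\
1) $|\alpha(c)|\le1$ for every $c\in C$, and\\
2) $N(a)\le1$ for every $a\in A$.\\
Then CECAC is solvable in polynomial time. After reading the input, $O(km+\ell k^2)$ additions and comparisons suffice.
\end{theorem}
\begin{proof}
Let $\top$ be the constant true, and consider a binary parse tree of
\[
D=\top\wedge r_1\wedge\dots\wedge r_d .
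\]
We attach a set $C(q)$ of candidates to each node $q$.
A leaf $a$ or $\overline a$ receives the owners of $a$, the leaf $\top$ receives all remaining candidates, and an inner node receives the union of the sets of its two children.
By 1) and 2), each candidate belongs to exactly one leaf.
Hence siblings have disjoint sets, and $C(D)=C$.

For $0\le i\le k$ and $b\in\{0,1\}$, define
\[
V_q(i,b)=\max\{\,S(X)\ :\ X\subseteq C(q),\ |X|=i,\ q(X)=b\,\},
\]
where $\max\emptyset=-\infty$.
The instance has a solution if and only if $V_D(k,1)\ge p$.
We compute the tables from the leaves up.
\begin{itemize}
\item Let $q$ be a leaf.
All $i$-subsets of $C(q)$ give $q$ the same value: $a$ is true exactly when $i>0$, $\overline a$ exactly when $i=0$, and $\top$ always.
If $b$ is this value and $i\le|C(q)|$, then $V_q(i,b)$ is the sum of the $i$ largest profits in $C(q)$.
Otherwise it is $-\infty$.
\item Let $q=q'\mathbin\sigma q''$ with $\sigma\in\{\wedge,\vee,\to\}$. Then
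\begin{equation}\label{eq:rec}
V_q(i,b)=\max_{\substack{0\le j\le i\\ b'\mathbin\sigma b''=b}}\bigl(V_{q'}(j,b')+V_{q''}(i-j,b'')\bigr).
\end{equation}
\end{itemize}

For the running time, at most $k$ scans of each leaf set find its largest profits, at a total cost of $O(km)$.
By 2), there are at most $\ell+1$ leaves and thus at most $\ell$ inner nodes, each of which costs $O(k^2)$.
Every finite entry is a sum of at most $k$ profits, so it has polynomially many bits.

For correctness, it remains to verify~\eqref{eq:rec}.
The subsets of $C(q)$ are exactly the disjoint unions $X=X'\cup X''$ with $X'\subseteq C(q')$ and $X''\subseteq C(q'')$.
Every owner of an attribute of $q'$ lies in $C(q')$, so $q'(X)=q'(X')$, and likewise $q''(X)=q''(X'')$.
Therefore
\[
|X|=|X'|+|X''|,\qquad S(X)=S(X')+S(X''),\qquad q(X)=q'(X')\mathbin\sigma q''(X'').
\]
Once $j=|X'|$, $b'=q'(X')$, and $b''=q''(X'')$ are fixed, $X'$ and $X''$ can be optimized independently.
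Maximizing over $j$, $b'$, and $b''$ gives~\eqref{eq:rec}. \qed
\end{proof}

\subsection{NP-hard cases}
\begin{theorem}\label{thm:two-attr}
CECAC is NP-hard on instances with $|\alpha(c)|\le2$ for all $c\in C$ and $N(a)\le1$ for all $a\in A$.
This holds even if all profits are $0$ or $1$ and every constraint contains just two attributes.
\end{theorem}
\begin{proof}
Let $(\mathcal G=(\mathcal V,\mathcal E),t)$ be an instance of \textsc{Clique}.
The candidates are $C=\mathcal V\cup\mathcal E$.
Vertices have profit $0$ and edges have profit $1$, and we set
\[
k=t+\binom t2,\qquad p=\binom t2 .
\]
For each vertex $v$, create two attributes $a_v,b_v$ and the constraint $a_v\to b_v$.
The candidate $v$ owns $b_v$, and the candidate $\{u,v\}\in\mathcal E$ owns $a_u$ and $a_v$.
This instance is built in polynomial time and obeys the stated bounds.
A set $W\subseteq C$ satisfies all constraints if and only if
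\begin{equation}\label{eq:closed}
\text{both endpoints of every edge in $W$ are in $W$.}
\end{equation}

``$\Longrightarrow$'': The vertices and edges of a clique of size $t$ form a set of size $k$ and profit $p$ with property~\eqref{eq:closed}.

``$\Longleftarrow$'': A solution $W$ has profit at least $p$, so it contains at least $\binom t2$ edges, and hence at most $k-\binom t2=t$ vertices.
By~\eqref{eq:closed}, $W$ is a subgraph of $\mathcal G$.
As $t\ge2$, the only simple graph with at most $t$ vertices and at least $\binom t2$ edges is the complete graph on $t$ vertices. \qed
\end{proof}

\begin{theorem}\label{thm:two-occ}
CECAC is NP-hard on instances with $|\alpha(c)|\le1$ for all $c\in C$ and $N(a)\le2$ for all $a\in A$.
This holds even if all profits are $0$ or $1$.
\end{theorem}
\begin{proof}
Take $C$, $S$, $k$, and $p$ from the previous proof.
This time, give each candidate $c$ a single attribute $a_c$ of its own, and for each vertex $v$ impose
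\[
\Bigl(\,\bigvee_{e\in\mathcal E:\ v\in e}a_e\Bigr)\to a_v .
\]
A vertex attribute occurs once, and an edge attribute occurs twice, once for each endpoint.
These constraints again express exactly~\eqref{eq:closed}, so the solutions are the same as before. \qed
\end{proof}

\section{Parameterized Complexity}
The same reduction also yields the two parameterized hardness results of~\cite[Theorems 4 and 6]{ZWG}.

\begin{theorem}\label{thm:param}
CECAC is W[1]-hard with parameter $k+p$, both under the restrictions of Theorem~\ref{thm:two-attr} and under those of Theorem~\ref{thm:two-occ}.
If the length of constraints is unrestricted, CECAC is NP-hard already for $d=1$.
\end{theorem}
\begin{proof}
In both constructions $k+p=t^2$, which proves the first claim.
For the second, take the instance of Theorem~\ref{thm:two-attr}, add an attribute $z$ that no candidate owns, and replace $R$ by the equivalent single constraint
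$\overline z\to\bigwedge_{v\in\mathcal V}(\overline{a_v}\vee b_v)$. \qed
\end{proof}

\section{Conclusion}
We have derived the dichotomy of Zhou, Wang, and Guo from one recurrence and one reduction.
When both bounds equal one, the constraints form a tree whose leaves partition the candidates, and each subtree affects feasibility only through a size and a truth value.
When either bound is two, an edge can force both of its endpoints, and this is enough to express \textsc{Clique}.

The paper~\cite{ZWG} also contains a fixed-parameter algorithm for the number of attributes and a further classification for constraints of bounded length.
We have not revisited these, except that Theorem~\ref{thm:two-attr} covers one hard case of that classification~\cite[Theorem 7]{ZWG}.
Since recurrence~\eqref{eq:rec} uses no property of $\sigma$, the algorithm works unchanged for any binary connectives, such as exclusive or, as long as conditions 1) and 2) hold.

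\begin{thebibliography}{99}
\bibitem{BFILS}
Bredereck, R., Faliszewski, P., Igarashi, A., Lackner, M., Skowron, P.: Multiwinner elections with diversity constraints. In: AAAI (2018). Theorem numbering as in arXiv:1711.06527

\bibitem{CDD}
Capelli, F., Del Pia, A., Di Gregorio, S.: A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149 (2023)

\bibitem{CHV}
Celis, L.E., Huang, L., Vishnoi, N.K.: Multiwinner voting with fairness constraints. In: IJCAI, pp. 144--151 (2018)

\bibitem{DF}
Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoretical Computer Science 141, 109--131 (1995)

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)

\bibitem{JN}
Johnson, D.S., Niemi, K.A.: On knapsacks, partitions, and a new dynamic programming technique for trees. Mathematics of Operations Research 8(1), 1--14 (1983)

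\bibitem{Karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum (1972)

\bibitem{KVD}
Kimmig, A., Van den Broeck, G., De Raedt, L.: Algebraic model counting. Journal of Applied Logic 22, 46--62 (2017)

\bibitem{LS}
Lang, J., Skowron, P.: Multi-attribute proportional representation. Artificial Intelligence 263, 74--106 (2018)

\bibitem{LLM}
Le Berre, D., Lonca, E., Marquis, P.: On the complexity of optimization problems based on compiled NNF representations. arXiv:1410.6690 (2014)

\bibitem{Marx}
Marx, D.: Parameterized complexity of constraint satisfaction problems. Computational Complexity 14, 153--183 (2005)

\bibitem{YK}
Yona, R., Kimelfeld, B.: Using database dependencies to constrain approval-based committee voting in the presence of context. arXiv:2501.16574 (2025)

\bibitem{ZWG}
Zhou, A., Wang, F., Guo, J.: Committee elections with candidate attribute constraints. arXiv:2405.05083 (2024)
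\end{thebibliography}
\end{document}
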